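# Wide Deep Equilibrium Models Beyond the Gaussian Process: Feature Learning, Stability and Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep equilibrium model (DEQ) applies one layer infinitely many times. At initialization, a wide DEQ with small weights is a Gaussian process, and its depth and width limits commute. The existing training theory for wide nonlinear DEQs assumes that the layer is a contraction and that the features barely move. We remove both assumptions.

We construct the infinite-width limit of a DEQ trained by gradient descent in the feature-learning regime. Although the network is infinitely deep, the limit needs only two Gaussian variables per example and step. At each step, the finite networks are stable uniformly in the width if and only if the limiting forward pass converges and an explicit number $\rho_t$ is less than one. In that case the depth and width limits commute. The condition cannot be omitted: two gradient steps can create an instability that the infinite-width forward pass does not detect.

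For sigmoidal activations, the learned feature kernel remains strictly positive definite. For exactly saturating activations with sufficiently strong input injection, the time-averaged loss tends to zero for arbitrary labels unless stability is lost. For labels below a width-independent size, stability is never lost and the loss converges geometrically, for initializations throughout the ordered phase.

## 1 Introduction

Infinite-width limits are among the main tools for analyzing neural networks. A wide random network is a Gaussian process, and in the kernel scaling its training is governed by a fixed neural tangent kernel (NTK) [1]. In the maximal-update scaling [2], the hidden features move by an amount that does not vanish with the width. For networks of fixed depth, all three limits follow from one theorem about finite sequences of matrix multiplications and coordinatewise maps [3].

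A DEQ [4] falls outside that theorem, because each forward pass and each backward pass is an infinite computation. Gao, Huo, Liu and Gao [5] overcame this at initialization. They proved that the depth and width limits commute when the weight scale satisfies $2\sqrt2\sigma_w<1$, studied strict positive definiteness of the limiting kernel, and proposed training as a next problem. Their argument uses a bound on the operator norm of the weights. Training does not preserve that bound, and trained DEQs are observed to drift toward instability [6].

This paper determines when the infinite-width description survives training. We replace the operator norm by the spectral radius of a limiting Jacobian, compute that radius, and prove that it exactly characterizes width-uniform stability. The result allows any weight scale, any step sizes and any fixed number of steps. We then use the limit to prove global convergence results outside the contractive and kernel regimes.

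## 2 Related Works

**Wide DEQs.** Feng and Kolter [7] exchanged the two limits for the NTK at initialization when the weight variance is at most $1/8$, and asked about larger variances. Agarwala and Schoenholz [8] treated linear DEQs up to the sharp threshold, and derived the nonlinear threshold under a freeness assumption. Global convergence of gradient descent was proved in [9, 10, 11] for contractive layers whose kernels stay near their initial values. Recent work obtains guarantees by changing the architecture [12] or by using certified continuation algorithms [13]. We know of no earlier feature-learning limit theorem for DEQs.

**Feature learning.** Fixed-depth limits appear in [2] and, in the language of dynamical mean-field theory, in [14]. Writing such limits with operators follows [15, 16]. Joint depth and width limits have been studied for residual networks, whose layers have separate weights [17, 18]. Chizat and Bach [19] proved global optimality of convergent two-layer mean-field dynamics, using neurons far from the origin in the sigmoid case. Chen et al. [20] proved linear independence of learned features at fixed depth. Theorems 4.5 and 4.6 are in the spirit of these two works. The last step in the proof of Theorem 4.7 is the usual lazy-training argument [21].

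**Random recurrent networks.** The transition from order to chaos goes back to [22]. The picture of a Jacobian spectrum made of a disc and finitely many learned outliers is familiar from the physics literature [23, 24]. Tao [25] proved it for perturbations independent of the random matrix. Here both the perturbation and the activation derivatives depend on that matrix through infinitely many multiplications.

Our proof uses Gaussian conditioning [26, 27]. Celentano [28] used conditioning to control a neighborhood of an iterate in a symmetric problem. Our estimate for non-symmetric products resembles the strong Haagerup inequality [29], and we prove it by testing the product on a random vector, as in [30].

## 3 Preliminary and Overview of Results

On $\mathbb R^n$ we use $\langle a,b\rangle=a^Tb/n$ and the associated norm $\|a\|$. We write $a\otimes b=ab^T/n$, $\odot$ for the coordinatewise product, and $|\cdot|$ for the Euclidean norm. Unmarked matrix norms are operator norms. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

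Throughout, $\phi$ is nonconstant, $\phi'$ is Lipschitz, and $|\phi'|\le\Lambda$. Examples are tanh, softplus and GELU. For $x\in\mathbb R^{n_{in}}$ and $\theta=(W,U,v)$, the DEQ is

$$
z^1=Ux,\qquad z^{\ell+1}=W\phi(z^\ell)+Ux,\qquad z^*=\lim_{\ell\to\infty}z^\ell,\qquad h=\phi(z^*),\qquad f_\theta(x)=\langle v,h\rangle. \tag{1}
$$

The initial parameters are independent, with $\sigma_w,\sigma_u>0$ and

$$
(W_0)_{ij}\sim\mathcal N(0,\sigma_w^2/n),\qquad (U_0)_{ij}\sim\mathcal N(0,\sigma_u^2),\qquad (v_0)_i\sim\mathcal N(0,1). \tag{2}
$$

Up to constant normalizations, the network of [5] is $\sqrt n f_\theta$. The Jacobian of the layer and the backward vector are

$$
J=W\operatorname{diag}\phi'(z^*),\qquad p=\sum_{k\ge0}(J^T)^k\big(\phi'(z^*)\odot v\big). \tag{3}
$$

Fix training inputs $x_1,\dots,x_N$ and a $C^1$ loss $\mathcal L$ of the $N$ outputs. Let $e_t\in\mathbb R^N$ be its gradient at step $t$. Gradient descent in the maximal-update scaling is

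$$
(W,U,v)_{t+1}=(W,U,v)_t-\eta_t\sum_{a=1}^Ne_{t,a}\,\big(p_{t,a}\otimes h_{t,a},\ p_{t,a}x_a^T,\ h_{t,a}\big). \tag{4}
$$

It corresponds to the parameter norm $\|\Delta\theta\|^2=\|\Delta W\|_F^2+\|\Delta U\|_F^2/n+\|\Delta v\|^2$.

Let $f_t^{n,\infty}(x)$ be the output after $t$ steps. Let $f_t^{n,L}(x)$ be the output of the depth-$L$ network $\langle v,\phi(z^L)\rangle$, trained by ordinary backpropagation from the same initialization and in the same scaling.

> *Q1: Do the depth and width limits commute after the features have moved?*

The norm of $J$ can exceed one at a stable equilibrium, so contraction estimates cannot settle this question.

**Theorem 3.1 (Informal version of Theorems 4.2 and 4.4).** *The limiting Jacobian has spectral radius $\rho_t=\max\{\sqrt{\chi_t},\rho(M_t)\}$, where $\chi_t$ is a scalar and $M_t$ is a finite matrix of Gaussian expectations. Width-uniform stability holds exactly when the limiting forward pass converges and $\rho_t<1$. The two limits then commute.*

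> *Q2: Does training reach a global minimum?*

**Theorem 3.2 (Informal version of Theorems 4.6 and 4.7).** *For saturating activations and strong enough input injection, loss of stability is the only obstruction to fitting arbitrary labels. For small labels, and for all labels in the kernel scaling, this obstruction does not arise anywhere in the ordered phase.*

## 4 Main Results

### 4.1 The trained DEQ at infinite width

Take a probability space generated by independent variables $\mathbf U_0\sim\mathcal N(0,\sigma_u^2I_{n_{in}})$, viewed as a row vector, and $V_0,s_1,r_1,s_2,r_2,\ldots\sim\mathcal N(0,1)$. Let $\mathcal H$ be its $L^2$ space, and choose any orthonormal basis of $\mathcal H$. Let $S$ and $R$ be the isometries sending the $j$th basis vector to $s_j$ and $r_j$, respectively. Define

$$
\mathbf W_0=\sigma_w(S+R^*). \tag{5}
$$

The **infinite-width DEQ** is (1), (3) and (4) run in $\mathcal H$ from $\boldsymbol\theta_0=(\mathbf W_0,\mathbf U_0,V_0)$. Here $\langle X,Y\rangle=\mathbb E XY$, $(X\otimes Y)X'=X\langle Y,X'\rangle$, and transposes become adjoints. We write $Z^\ell,Z,H,P,V,\mathbf J,F_t$ for the counterparts of $z^\ell,z^*,h,p,v,J,f_t$. The spectral radius is denoted by $\rho(\cdot)$.

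**Definition 4.1.** An input is **stable** for $\boldsymbol\theta_t$ if $Z^\ell$ converges in $\mathcal H$ and $\rho(\mathbf J)<1$. Step $t$ is stable if all training inputs are stable for $\boldsymbol\theta_t$.

Use indices $\alpha=(t,a)$ and $\beta=(s,b)$, and set $\xi_\alpha=\sigma_wSH_\alpha$ and $\zeta_\alpha=\sigma_wRP_\alpha$. These are centered Gaussian families, independent of each other and of $(\mathbf U_0,V_0)$, with

$$
\mathbb E\xi_\alpha\xi_\beta=\sigma_w^2\langle H_\alpha,H_\beta\rangle,\qquad \mathbb E\zeta_\alpha\zeta_\beta=\sigma_w^2\langle P_\alpha,P_\beta\rangle.
$$

The intermediate layers disappear from the description of the limit.

**Theorem 4.1.** *Suppose steps $0,\dots,t$ are stable. Then*

$$
Z_\alpha=\mathbf U_0x_a+\xi_\alpha+\sum_{\beta:s<t}\Big[\sigma_w^2c_{\alpha\beta}-\eta_se_\beta\big(\langle H_\beta,H_\alpha\rangle+x_b\cdot x_a\big)\Big]P_\beta, \tag{6}
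$$

$$
P_\alpha=\phi'(Z_\alpha)\Big[V_0+\zeta_\alpha+\sigma_w^2\sum_{\beta:s\le t}c'_{\alpha\beta}H_\beta-\sum_{\beta:s<t}\eta_se_\beta\big(1+\langle P_\beta,P_\alpha\rangle\big)H_\beta\Big]. \tag{7}
$$

*Here $c_{\alpha\beta}$ are linear regression coefficients of $H_\alpha$ on $(\zeta_\beta)_{s<t}$, and $c'_{\alpha\beta}$ are those of $P_\alpha$ on $(\xi_\beta)_{s\le t}$. If only the steps before $t$ are stable, (6) still holds for every input whose forward pass converges.*

Now suppose that the steps before $t$ are stable and that the forward pass at $x$ converges to $Z$. Let $\Pi$ be the orthogonal projection onto the span of $H=\phi(Z)$ and $(H_\beta)_{s<t}$. Let $\Pi'$ project onto the span of $(P_\beta)_{s<t}$. The operator

$$
\mathbf K=\sigma_wS\Pi+\sigma_w\Pi'R^*+\mathbf W_t-\mathbf W_0
$$

can be written as $\sum_{i=1}^mX_i\otimes Y_i$ with $m\le2Nt+1$. The $X_i$ are linear combinations of $\xi=\sigma_wSH$, the $\xi_\beta$ and the $P_\beta$. The $Y_i$ are combinations of $H$, the $H_\beta$ and the $\zeta_\beta$. Put

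$$
\chi_t(x)=\sigma_w^2\,\mathbb E\phi'(Z)^2,\qquad M_t(x)_{ij}=\mathbb E\big[Y_i\,\phi'(Z)\,X_j\big].
$$

**Theorem 4.2.** *The spectral radius of $\mathbf J$ is*

$$
\rho_t(x)=\max\Big\{\sqrt{\chi_t(x)},\ \rho\big(M_t(x)\big)\Big\}. \tag{8}
$$

At initialization this recovers the usual mean-field conditions. With $G$ standard Gaussian, let

$$
\mathcal V(q)=\sigma_w^2\,\mathbb E\phi(\sqrt qG)^2+\sigma_u^2|x|^2.
$$

Say that $x\ne0$ is in the **ordered phase** if the iterates of $\mathcal V$ from $\sigma_u^2|x|^2$ converge to some $q$ with $|\mathcal V'(q)|<1$ and $\chi_0=\sigma_w^2\mathbb E\phi'(\sqrt qG)^2<1$.

**Corollary 4.3.** *Every input in the ordered phase is stable for $\boldsymbol\theta_0$, with $\rho_0=\max\{\sqrt{\chi_0},|\mathcal V'(q)|\}$. For tanh, the ordered phase is exactly $\chi_0<1$.*

For tanh this includes all $\sigma_w\le1$, and arbitrarily large $\sigma_w$ when $\sigma_u|x|$ is large enough. These three results are proved in Appendix B.

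### 4.2 Commutation of the depth and width limits

**Definition 4.2.** An input is **uniformly stable** at step $t$, with rate $r<1$, if there is a constant $C$ independent of $n$ such that w.h.p. the forward pass converges and

$$
\|z^\ell-z^*\|+\|J^\ell\|\le Cr^\ell\qquad\text{for all }\ell\ge1.
$$

Thus both passes reach any given accuracy in a number of iterations independent of the width. Our main theorem is proved in Appendices C and D.

**Theorem 4.4.** *Suppose the steps before $t$ are stable. Then w.h.p. finite-width gradient descent is well defined up to $\theta_t$, and the following hold for every input $x$.*

1. *The input is uniformly stable at step $t$ if and only if it is stable for $\boldsymbol\theta_t$. In that case the infimum of the possible rates is $\rho_t(x)$.*

2. *If it is stable, then in probability*
$$
\lim_{n\to\infty}\lim_{L\to\infty}f_t^{n,L}(x)=\lim_{L\to\infty}\lim_{n\to\infty}f_t^{n,L}(x)=\lim_{n,L\to\infty}f_t^{n,L}(x)=F_t(x).
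$$
*The inner limit on the left exists and equals $f_t^{n,\infty}(x)$ w.h.p. All inner products between features and backward vectors, at $x$ and at the earlier training steps, converge to their infinite-width values.*

3. *Suppose $Z^\ell$ converges but $\rho_t(x)>\max\{1,\sqrt{\chi_t(x)}\}$. There is $\delta>0$ such that, for each sufficiently large fixed $\ell$, w.h.p. the layer Jacobian at every point within $\delta$ of $z^\ell$ has an eigenvalue of modulus greater than one.*

### 4.3 Strict positive definiteness during training

We say that the **sigmoidal assumptions** hold if $\phi$ has distinct finite limits at $\pm\infty$, and the training inputs are nonzero and pairwise non-parallel. Some condition of this kind on the inputs is necessary, since an odd activation gives opposite features at $x$ and $-x$.

**Theorem 4.5.** *Under the sigmoidal assumptions, if steps $0,\dots,t$ are stable, then $[\langle H_{t,a},H_{t,b}\rangle]_{a,b}$ is strictly positive definite.*

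The proof, in Appendix E, uses the vectors

$$
w(u)=\Big(\lim_{\tau\to\infty}\phi(\tau\,u\cdot x_a)\Big)_{a\le N},
$$

defined when all $u\cdot x_a\ne0$. Crossing the hyperplane $x_a^\perp$ away from the other hyperplanes changes only coordinate $a$, so these vectors span $\mathbb R^N$. We can therefore fix a margin $\mu>0$ and unit vectors $u_1,\dots,u_N$ such that $|u_j\cdot x_a|\ge\mu$ for all $j,a$, and the $w(u_j)$ form a basis.

### 4.4 Global convergence

In this subsection $\mathcal L(f)=\frac12|f-y|^2$ and $\eta_t=\eta>0$. The first result places no restriction on the labels or on how far the features move. It applies to activations that saturate exactly, such as a hard tanh with rounded corners.

**Theorem 4.6.** *Suppose the sigmoidal assumptions hold and $\phi'$ has compact support. Put $\bar\phi=\sup|\phi|$ and*

$$
\nu=\Big(\frac{\sigma_w\bar\phi}{\sigma_u\mu}\Big)^2.
$$

*Let $\eta\le1/(N\bar\phi^2)$. For every $y$ and every $\nu'>\nu$, there is $C$ such that, whenever steps $0,\dots,T-1$ are stable,*

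$$
\frac1T\sum_{t<T}\sum_{a=1}^N\big(F_t(x_a)-y_a\big)^2\le CT^{\nu'-1}. \tag{9}
$$

*If all steps are stable and $\{H_{t,a}\}$ is relatively compact in $\mathcal H$, then (9) holds for every $\nu'>0$, whatever the value of $\nu$.*

Combined with Theorem 4.4, this gives a dichotomy when $\nu<1$. Either uniform stability fails at some finite step, or wide DEQs w.h.p. reach any prescribed positive loss in a number of steps independent of the width.

**Remark 4.1.** The restriction $\nu<1$ comes only from the Gaussian tails of $U_0$. If its entries are Laplace distributed instead, Theorems 4.1, 4.2 and 4.4 are unchanged, and Theorem 4.6 holds with $\nu=0$ for every $\sigma_w$. Both versions are proved in Appendix E.

The second result needs no assumption on the trajectory. The limiting NTK at initialization is

$$
\Theta_{ab}=\langle H_{0,a},H_{0,b}\rangle+\langle P_{0,a},P_{0,b}\rangle\big(\langle H_{0,a},H_{0,b}\rangle+x_a\cdot x_b\big).
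$$

Under the sigmoidal assumptions it is positive definite, by Theorem 4.5.

**Theorem 4.7.** *Suppose the training inputs and a test input $x$ are in the ordered phase, $\Theta\succ0$, and $\eta\|\Theta\|<2$. There are $\gamma,C>0$ and $r<1$, independent of $n$, with the following property. W.h.p., for all $|y|\le\gamma$ and all $t$, the bound of Definition 4.2 holds at these inputs and $|e_t|\le r^t|e_0|$.*

*For each fixed such $y$, every infinite-width step is stable, and*

$$
\sup_{t\ge0}\big|f_t^{n,\infty}(x)-F_t(x)\big|\longrightarrow0\qquad\text{in probability}.
$$

Training $\sqrt nf_\theta$ in the kernel scaling is the same as running (4) with labels $y/\sqrt n$. Theorem 4.7 therefore gives global convergence for arbitrary labels in that scaling, throughout the ordered phase. For fixed $y\ne0$ and under the sigmoidal assumptions, the equilibria move by an amount that does not vanish with $n$. The proofs are in Appendix F.

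## 5 An Instability Hidden from the Infinite-Width Forward Pass

One might hope that convergence of $Z^\ell$, together with the classical condition $\chi_t<1$, is enough. The following example shows that the matrix $M_t$ is needed, even for initializations covered by [5].

**Proposition 5.1.** *Take $\phi=\tanh$, $\sigma_u=1$, the square loss, and one training example with $|x_1|=1$ and label $1$. Let $x\perp x_1$ be a unit vector. For every sufficiently small $\sigma_w>0$, there are step sizes $\eta_0,\eta_1>0$ such that:*

1. *Steps $0$ and $1$ are stable.*
2. *The iterates $Z^\ell$ at $x$ are the same under $\boldsymbol\theta_2$ as under $\boldsymbol\theta_0$. In particular, they converge and $\chi_2(x)<1$.*
3. *Nevertheless, $\rho_2(x)>1$.*

By Theorem 4.4(3), the finite network w.h.p. has no stable equilibrium near the state predicted by taking the width limit first. The proof is in Appendix G.

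## 6 Conclusion and Future Work

Wide DEQs have a feature-learning limit described by finitely many Gaussian variables at each step. One spectral condition on this limit characterizes width-uniform stability and makes the depth and width limits commute during training. The limit also yields global convergence results without a contractive layer.

Our results give no rate in the width and do not cover ReLU. For large labels, Theorem 4.6 does not decide whether stability persists, and its proof needs exact saturation. Extending it to tanh, and understanding training after stability is lost, remain open.

## A Useful Mathematical Results

In the appendices $\sigma=\sigma_w$. We use the standard fact that $\|W_0\|\le3\sigma$ w.h.p.

**Lemma A.1.** *Suppose $X\in\mathcal H$ is measurable with respect to $\mathbf U_0,V_0,S\mathcal H$ and $RY_1,\dots,RY_m$. Then $R^*X=\sum_jc_jY_j$, where $\sum_jc_jRY_j$ is the linear regression of $X$ on the $RY_j$. The same holds with $S$ and $R$ exchanged.*

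*Proof.* If $Y$ is orthogonal to all $Y_j$, then $RY$ is centered and independent of $X$. Hence $\langle R^*X,Y\rangle=0$, and $R^*X$ lies in the span of the $Y_j$. The coefficients are as stated because $RR^*$ is the orthogonal projection onto $R\mathcal H$. ∎

A **program** is a fixed finite sequence of operations starting from $v_0$ and the columns of $U_0$. Each operation multiplies an earlier vector by $W_0$ or $W_0^T$, or applies a Lipschitz function coordinatewise to earlier vectors. The same program can be run in $\mathcal H$.

**Theorem A.2 (Master theorem [3]).** *If two programs output $u,u'$ in $\mathbb R^n$ and $X,X'$ in $\mathcal H$, then $\langle u,u'\rangle\to\langle X,X'\rangle$ in probability.*

In [3], the limit of $W_0u$ is the sum of a Gaussian term and a correction. The Gaussian terms for $W_0$ and $W_0^T$ form independent families with the laws of $\sigma SX$ and $\sigma RY$. The correction is $\sigma^2\sum_jc_jY_j$. Here the $Y_j$ are the limits of the earlier inputs to $W_0^T$, and the $c_j$ are regression coefficients of $X$ on the $\sigma RY_j$, or equivalently expected partial derivatives. By Lemma A.1 the correction is $\sigma R^*X$, which gives (5).

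**Lemma A.3 (Gaussian conditioning [26, 27]).** *Let $Q$ and $Q'$ project onto the orthogonal complements of the vectors that a program multiplies by $W_0$ and $W_0^T$, respectively. Conditionally on all vectors of the program, $Q'W_0Q$ has the law of $Q'\widetilde WQ$, where $\widetilde W$ is an independent copy of $W_0$.*

Equilibria are not outputs of programs, so we take a closure. For a sequence of random vectors $u\in\mathbb R^n$, write $u\rightsquigarrow X$ if, for each $\varepsilon>0$, some program has outputs $u',X'$ with $\|X-X'\|\le\varepsilon$ and $\|u-u'\|\le\varepsilon$ w.h.p. We then call $u$ **convergent** and $X$ **represented**.

**Lemma A.4.**

*(a) Inner products of convergent vectors converge in probability. The relation $\rightsquigarrow$ is preserved by program operations, and by linear combinations whose coefficients converge in probability to constants.*

*(b) Suppose $u^j\rightsquigarrow X^j$ and $X^j\to X$. Then $X$ is represented. If $\varepsilon_j\to0$ and $\|u-u^j\|\le\varepsilon_j$ w.h.p. for each $j$, then $u\rightsquigarrow X$.*

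*(c) Suppose $u\rightsquigarrow X$ and $d\rightsquigarrow D$, with $d\in[-\Lambda,\Lambda]^n$. Then $d\odot u\rightsquigarrow DX$. For every $\varepsilon>0$ there is $\delta>0$ such that, w.h.p., all $d'\in[-\Lambda,\Lambda]^n$ with $\|d'-d\|\le\delta$ satisfy $\|(d'-d)\odot u\|\le\varepsilon$.*

*Proof.* Part (a) follows from Theorem A.2, since the operations have bounded Lipschitz constants w.h.p. In (b), the second assertion is the triangle inequality. For the first, take $u=u^{j(n)}$ with $j(n)\to\infty$ slowly enough that the distances between $u^1,\dots,u^{j(n)}$ converge uniformly in probability.

For (c), let $u_B$ and $X_B$ denote clipping to $[-B,B]$. Multiplication is Lipschitz on bounded sets, so $d\odot u_B\rightsquigarrow DX_B$. Also $\|u-u_B\|\to\|X-X_B\|$, which is small for large $B$. Now apply (b) and the bound

$$
\|(d'-d)\odot u\|\le B\delta+2\Lambda\|u-u_B\|.\qquad∎
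$$

## B Proofs of Theorems 4.1 and 4.2 and Corollary 4.3

### B.1 Proof of Theorem 4.1

We use induction on $t$. By (6) and (7) at earlier steps, all earlier $H_\beta,P_\beta$ are functions of the $\mathbf U_0x_b$, $V_0$ and $(\xi_\beta,\zeta_\beta)_{s<t}$.

Let $\mathcal A$ be the $\sigma$-field generated by $\mathbf U_0,V_0,S\mathcal H$ and $(\zeta_\beta)_{s<t}$. By Lemma A.1, $R^*$ maps $L^2(\mathcal A)$ into the span of the earlier $P_\beta$. Hence $\mathbf W_t$ preserves $L^2(\mathcal A)$, and all forward iterates and their limit lie in this space. Lemma A.1 now gives

$$
\sigma R^*H_\alpha=\sigma^2\sum_{s<t}c_{\alpha\beta}P_\beta.
$$

Substituting this and (4) into $Z_\alpha=\mathbf W_tH_\alpha+\mathbf U_tx_a$ proves (6). Only convergence of the current forward pass was used.

Let $\mathcal A'$ be generated by $\mathbf U_0,V_0,R\mathcal H$ and $(\xi_\beta)_{s\le t}$. By (6), $V_t$ and all $Z_\beta$ with $s\le t$ are $\mathcal A'$-measurable. The same argument shows that $\mathbf W_t^*$ preserves $L^2(\mathcal A')$, so the series (3) lies in that space. Apply Lemma A.1 to $S^*P_\alpha$ in

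$$
P_\alpha=\phi'(Z_\alpha)(V_t+\mathbf W_t^*P_\alpha)
$$

to obtain (7). ∎

### B.2 Proof of Theorem 4.2

Let $D=\phi'(Z)$, also viewed as a multiplication operator. Put $S_\circ=S(I-\Pi)$ and $R_\circ=R(I-\Pi')$. Then

$$
\mathbf J=\mathbf A+\mathbf B,\qquad \mathbf A=\sigma(S_\circ+R_\circ^*)D,\qquad \mathbf B=\mathbf KD.
$$

The nonzero eigenvalues of $\mathbf B$ are those of $M_t$.

Let $\mathcal F$ be generated by $\mathbf U_0,V_0,\xi$ and the earlier $\xi_\beta,\zeta_\beta$. By Theorem 4.1, $D$ and the ranges of $\mathbf K$, $\mathbf K^*$ and $\Pi$ lie in $L^2(\mathcal F)$. The Gaussian spaces $\mathcal S=S_\circ\mathcal H$ and $\mathcal R=R_\circ\mathcal H$ are independent of each other and of $\mathcal F$. Consequently:

- $R_\circ^*DX=0$ for $X\in L^2(\mathcal F)+\mathcal S$.
- $\mathbf BX=0$ and $\Pi DX=0$ for $X\in\mathcal S$.
- $\sigma\|DX\|=\sqrt{\chi_t}\,\|X\|$ for $X\in\mathcal S\cup\mathcal R$.

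**Upper bound.** The first fact gives

$$
\mathbf A^k=\sum_{j=0}^k(\sigma S_\circ D)^j(\sigma R_\circ^*D)^{k-j}.
$$

For $j\ge1$, the third gives $\|(\sigma S_\circ D)^j\|\le\sigma\Lambda\chi_t^{(j-1)/2}$ and, by taking adjoints, $\|(\sigma R_\circ^*D)^j\|\le\chi_t^{j/2}$. Thus $\rho(\mathbf A)\le\sqrt{\chi_t}$.

The operator $\mathbf A$ maps $L^2(\mathcal F)+\mathcal S$ into $\mathcal S$. Hence $\mathbf B\mathbf A^j\mathbf B=0$ for $j\ge1$, and

$$
\mathbf J^k=\mathbf A^k+\sum_{i+j+l=k,\ j\ge1}\mathbf A^i\mathbf B^j\mathbf A^l.
$$

Gelfand's formula gives the upper bound in (8).

**Lower bound.** Choose a Lipschitz $\psi$ such that $\psi(V_0)$ is nonzero and orthogonal to the finite-dimensional range of $\Pi$. Then $X=\mathbf W_0\psi(V_0)$ is a nonzero element of $\mathcal S$. On $\mathcal S$ we have $\mathbf J=\sigma SD$, with values in $\mathcal S$. Therefore

$$
\|\mathbf J^kX\|=\chi_t^{k/2}\|X\|. \tag{10}
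$$

Next suppose $\mathbf BX'=\lambda X'$ in the complexification, with $X'\ne0$ and $|\lambda|>\sqrt{\chi_t}$. Then

$$
Y=\sum_{j\ge0}\lambda^{-j}\mathbf A^jX' \tag{11}
$$

satisfies $\mathbf BY=\lambda X'\ne0$ and $\mathbf AY=\lambda(Y-X')$. Thus $\mathbf JY=\lambda Y$ with $Y\ne0$. ∎

### B.3 Proof of Corollary 4.3

At initialization, Lemma A.1 gives $Z^{\ell+1}=\sigma S\phi(Z^\ell)+\mathbf U_0x$. The iterates are jointly Gaussian and centered, with variances $q_{\ell+1}=\mathcal V(q_\ell)$. Since $|\mathcal V'(q)|<1$, these converge to $q$ geometrically.

For centered jointly Gaussian $X,X'$ of variance $q$, the Hermite expansion and the inequality $1-c^m\le m(1-c)$ on $[-1,1]$ give

$$
\sigma^2\|\phi(X)-\phi(X')\|^2\le\chi_0\|X-X'\|^2.
$$

Rescaling the iterates to variance $q$, we obtain

$$
\|Z^{\ell+2}-Z^{\ell+1}\|\le\sqrt{\chi_0}\,\|Z^{\ell+1}-Z^\ell\|+C\big(|q_\ell-q|+|q_{\ell+1}-q|\big).
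$$

The increments are summable, so $Z^\ell$ converges.

Here $\mathbf K=\xi\otimes H/\|H\|^2$ and $\mathbb E[\xi\mid Z]=\sigma^2\|H\|^2Z/q$. Hence

$$
M_0=\sigma^2\,\mathbb E[Z\phi(Z)\phi'(Z)]/q=\mathcal V'(q).
$$

For tanh, $\mathcal V$ is increasing and bounded, so its iterates converge. Moreover $0\le\mathcal V'(q)=\sigma^2\mathbb E[\phi'(Z)^2+\phi(Z)\phi''(Z)]\le\chi_0$. ∎

## C Products of Jacobians

We first treat factors that are independent of the weights. The constants below do not depend on the length of the product.

**Lemma C.1.** *Let $0\le\kappa_0<\kappa$. There are $C,c>0$, depending only on $\kappa_0,\kappa,\sigma,\Lambda$, such that the following holds for each $k$ and all sufficiently large $n$. If deterministic matrices $E_j$ satisfy $\|E_j\|\le\Lambda$ and $\sigma\|E_j\|_F/\sqrt n\le\kappa_0$, then*

$$
\mathbb P\big(\|E_kW_0E_{k-1}\cdots W_0E_1\|>C\kappa^k\big)\le e^{-cn}.
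$$

*Proof.* Call the product $\Gamma$. Let $u$ be uniform on the Euclidean unit sphere and independent of $W_0$. Set $b_1=E_1u$ and $b_{j+1}=E_{j+1}W_0b_j$.

Apply Gram–Schmidt to $b_1,\dots,b_{k-1}$, choosing a new orthogonal direction by a fixed rule whenever a vector is dependent. This gives Euclidean orthonormal vectors $o_1,\dots,o_{k-1}$. Each $o_j$ is determined by $u$ and $W_0o_1,\dots,W_0o_{j-1}$. Thus

$$
G=[W_0o_1,\dots,W_0o_{k-1}]
$$

has independent $\mathcal N(0,\sigma^2/n)$ entries. Since $b_j$ lies in the span of the $o_i$, we have $|b_{j+1}|\le\|E_{j+1}G\|\,|b_j|$.

The Chevet–Gordon inequality [31, Proposition 10.1] gives

$$
\mathbb E\|E_jG\|\le\frac{\sigma}{\sqrt n}\big(\|E_j\|_F+\|E_j\|\sqrt k\big)\le\kappa_0+o(1).
$$

By Gaussian concentration, $\mathbb P(\|E_jG\|>\kappa)\le e^{-3cn}$ for large $n$, where $3c=(\kappa-\kappa_0)^2/(8\sigma^2\Lambda^2)$. Therefore

$$
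\mathbb P\big(|\Gamma u|>\Lambda\kappa^{k-1}\big)\le ke^{-3cn}.
$$

A coordinate of $u$ has density proportional to $(1-s^2)^{(n-3)/2}$. Hence there is $\vartheta=\vartheta(c)>0$ such that it exceeds $\vartheta$ with probability at least $e^{-cn}$ for large $n$. Condition on $W_0$ and apply this to a top right singular vector of $\Gamma$. With conditional probability at least $e^{-cn}$, we have $|\Gamma u|\ge\vartheta\|\Gamma\|$. It follows that

$$
\mathbb P\big(\|\Gamma\|>\Lambda\kappa^{k-1}/\vartheta\big)\le ke^{-2cn}\le e^{-cn}.\qquad∎
$$

Call a sum of a fixed number of terms $a\otimes b$, with convergent $a,b$, a **convergent finite-rank matrix**. Its norm converges to the norm of its limit, since the norm is a continuous function of the two Gram matrices.

**Lemma C.2.** *Let $W-W_0$ be a convergent finite-rank matrix, and let $\mathbf W$ be the corresponding limit of $W$. Let $d\in[-\Lambda,\Lambda]^n$ satisfy $d\rightsquigarrow D$, and let $\kappa>\sigma(\mathbb ED^2)^{1/2}$.*

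*There is $C$ such that, for every $k$, there is $\delta>0$ with the following property. W.h.p., simultaneously for all $d^1,\dots,d^k\in[-\Lambda,\Lambda]^n$ within $\delta$ of $d$,*

$$
\|WD_k\cdots WD_1\|\le\|(\mathbf WD)^k\|+C\kappa^k,\qquad D_j=\operatorname{diag}(d^j).
$$

*Proof.* Fix $\kappa_0$ strictly between $\sigma(\mathbb ED^2)^{1/2}$ and $\kappa$, and take $c$ from Lemma C.1. Given $k$, choose $\varepsilon\in(0,1)$ so small that

$$
\sigma\big((\mathbb ED^2)^{1/2}+2\varepsilon\big)\le\kappa_0,\qquad
\Big[\frac e\varepsilon\Big(1+\frac{2\Lambda}{\sqrt\varepsilon}\Big)\Big]^{k\varepsilon}\le e^{c/2},\qquad
k\sqrt\varepsilon\,(3\sigma)^k\Lambda^{k-1}\le\kappa^k.
$$

**Step 1: removing a finite-rank part.** Choose a program whose last operation clips to $[-\Lambda,\Lambda]$ and whose limit is within $\varepsilon/4$ of $D$ in $\mathcal H$. Its output $\bar d$ satisfies $\|\bar d-d\|\le\varepsilon/2$ w.h.p.

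We may assume that the limits of its inputs to $W_0$ are linearly independent, and likewise for $W_0^T$. Indeed, a multiplication with a dependent limiting input can be replaced by the corresponding combination of earlier outputs, without changing any limit.

Let $Q,Q'$ be as in Lemma A.3, and put $W^\circ=Q'W_0Q$. The limiting Gram matrices are invertible, so $I-Q$ and $I-Q'$ are convergent finite-rank matrices. Hence so is $W-W^\circ$. Telescoping gives

$$
WD_k\cdots WD_1=A+B,\qquad A=W^\circ D_k\cdots W^\circ D_1,\qquad B=\sum_{i=1}^m a_i\otimes b_i. \tag{12}
$$

Here $m$ is independent of $n$. Each $a_i$ and $b_i$ is obtained from a convergent vector by finitely many multiplications by $W$, $(W^\circ)^T$ and the $D_j$.

**Step 2: a uniform bound on $A$.** Condition on the program, on the high-probability event $\|\bar d\|\le(\mathbb ED^2)^{1/2}+\varepsilon$. Consider the vectors $d'\in[-\Lambda,\Lambda]^n$ with

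$$
\|d'-\bar d\|\le\varepsilon,\qquad d'-\bar d\in\sqrt\varepsilon\,\mathbb Z^n.
$$

Each differs from $\bar d$ in at most $\varepsilon n$ coordinates. By the choice of $\varepsilon$, there are at most $e^{cn/2}$ $k$-tuples of them.

For each tuple, apply Lemmas A.3 and C.1 with $E_1=QD_1$ and $E_j=QD_jQ'$ for $j\ge2$. A union bound gives $\|A\|\le C\kappa^k$ for all these tuples w.h.p.

For a general tuple within $\varepsilon$ of $\bar d$, round each coordinate toward that of $\bar d$. This produces one of the tuples above and changes $A$ by at most $\kappa^k$. Thus, w.h.p.,

$$
\|A\|\le C_1\kappa^k\quad\text{whenever all }\|d^j-d\|\le\varepsilon/2, \tag{13}
$$

where $C_1$ is independent of $k$.

**Step 3: the finite-rank part.** First take all $d^j=d$, and let $A_\infty,B_\infty$ be the corresponding operators on $\mathcal H$. By Lemma A.4, $B$ is a convergent finite-rank matrix, and (13) implies

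$$
\|A_\infty X\|\le C_1\kappa^k\|X\|\quad\text{for every represented }X. \tag{14}
$$

The norm of $B_\infty$ is attained in the span of the limits of the $b_i$, which are represented. Since $A_\infty+B_\infty=(\mathbf WD)^k$,

$$
\|B\|\longrightarrow\|B_\infty\|\le\|(\mathbf WD)^k\|+C_1\kappa^k.
$$

Now vary the $d^j$. By telescoping, the change in each $a_i$ or $b_i$ is a finite sum of bounded matrices applied to vectors $(d^j-d)\odot u$, with $u$ convergent. By Lemma A.4(c), for sufficiently small $\delta\le\varepsilon/2$, the matrix $B$ changes by at most $\kappa^k$, uniformly and w.h.p. Together with (13), this proves the lemma. ∎

## D Proof of Theorem 4.4

We use induction on $t$. The induction hypothesis is that all earlier $h_\beta,p_\beta$ converge to $H_\beta,P_\beta$ in the sense of $\rightsquigarrow$, and that the earlier $e_\beta$ converge in probability. Then $v_t$ and the columns of $U_t$ are convergent, and $W_t-W_0$ is a convergent finite-rank matrix. In particular, $z^\ell\rightsquigarrow Z^\ell$ for every fixed $\ell$.

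### D.1 Stability implies uniform stability

Define the secant matrix

$$
D(z,z')=\int_0^1\operatorname{diag}\phi'\big(z'+s(z-z')\big)\,ds,
$$

so that $\phi(z)-\phi(z')=D(z,z')(z-z')$.

**Lemma D.1.** *Suppose $x$ is stable for $\boldsymbol\theta_t$ and $\rho_t(x)<r<1$. There are constants $\delta,C,\ell_0$ and a random ball $\mathcal B\subset\mathbb R^n$ such that, w.h.p., the following hold for all $\theta'=(W',U',v')$ within $\delta$ of $\theta_t$.*

*(a) Every product of $j$ matrices $W'D(z,z')$, with possibly different $z,z'\in\mathcal B$ in each factor, has norm at most $Cr^j$.*

*(b) The iterates under $\theta'$ lie in $\mathcal B$ from index $\ell_0$ onward, and $\|z^\ell(\theta')-z^*(\theta')\|\le Cr^\ell$.*

*Proof.* By Lemma A.4(b), there is $\bar z\rightsquigarrow Z$. Choose $\kappa\in(\rho_t,r)$. Theorem 4.2 gives $\kappa>\sqrt{\chi_t}$, so Lemma C.2 applies to $d=\phi'(\bar z)$. Choose $k$ with $\|\mathbf J^k\|+C\kappa^k\le r^k/2$.

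Since $\phi'$ is Lipschitz, there is $\delta_0>0$ such that Lemma C.2 covers all secant matrices from the closed ball $\mathcal B$ of radius $\delta_0$ about $\bar z$. For small $\delta$, replacing $W_t$ by $W'$ changes a product of length $k$ by at most $r^k/2$. Splitting an arbitrary product into blocks of length $k$ proves (a), with some constant $C_0\ge1$.

Choose $\ell_0$ such that

$$
\|Z^{\ell_0}-Z\|+\frac{C_0}{1-r}\|Z^{\ell_0+1}-Z^{\ell_0}\|<\delta_0/2.
$$

The first $\ell_0+1$ iterates are Lipschitz in $\theta'$ near $\theta_t$, with a constant independent of $n$ w.h.p. After decreasing $\delta$, we therefore have, for all $\theta'$ in question,

$$
\|z^{\ell_0}-\bar z\|+\frac{C_0}{1-r}\|z^{\ell_0+1}-z^{\ell_0}\|<\delta_0.
$$

The increments satisfy $z^{\ell+1}-z^\ell=W'D(z^\ell,z^{\ell-1})(z^\ell-z^{\ell-1})$. By (a) and induction on $\ell$, the iterates remain in $\mathcal B$ and

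$$
\|z^{\ell+1}-z^\ell\|\le C_0r^{\ell-\ell_0}\|z^{\ell_0+1}-z^{\ell_0}\|.
$$

This proves (b). ∎

Taking $\theta'=\theta_t$ gives uniform stability at every rate in $(\rho_t,1)$. Lemma A.4(b) gives $z^*\rightsquigarrow Z$ and $h\rightsquigarrow H$. The terms of (3) are convergent and decay geometrically, so $p\rightsquigarrow P$. Hence $f_t^{n,\infty}(x)\to F_t(x)$. If step $t$ is stable, this also advances the induction.

We record a consequence. Let $\theta',\theta''$ be within $\delta$ of $\theta_t$, with equilibria $z',z''$. Put $h'=\phi(z')$ and $\bar D=D(z',z'')$. Subtracting the equilibrium equations gives

$$
z'-z''=(I-W''\bar D)^{-1}\big[(W'-W'')h'+(U'-U'')x\big]. \tag{15}
$$

The inverse is bounded by Lemma D.1(a), so $\|z'-z''\|\le C\|\theta'-\theta''\|$.

### D.2 Uniform stability implies stability

Suppose $x$ is uniformly stable with rate $r$. Passing to the limit gives $\|Z^\ell-Z^{\ell'}\|\le C(r^\ell+r^{\ell'})$. Thus $Z^\ell$ converges to some $Z$, and $z^*\rightsquigarrow Z$. By Lemma A.4,

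$$
\|\mathbf J^\ell X\|\le Cr^\ell\|X\|\qquad\text{for every represented }X.
$$

The vector in (10) is represented, so $\sqrt{\chi_t}\le r$.

By (6), $\xi$ and the $\xi_\beta$ are represented. Hence the range of $\mathbf B$ is represented, and $\mathbf A=\mathbf J-\mathbf B$ preserves represented vectors. By Lemma A.4(b), the real and imaginary parts of (11) are represented. Every eigenvalue of $M_t$ of modulus greater than $\sqrt{\chi_t}$ therefore has modulus at most $r$. Theorem 4.2 gives $\rho_t\le r$, completing part 1.

### D.3 Commutation of the limits

At parameters $\theta'$, backpropagation through depth $L$ computes

$$
p^L=\phi'(z^L)\odot v',\qquad p^\ell=\phi'(z^\ell)\odot W'^Tp^{\ell+1}.
$$

The gradient of the output is

$$
\Big(\sum_{\ell=2}^Lp^\ell\otimes\phi(z^{\ell-1}),\ \ \sum_{\ell=1}^Lp^\ell x^T,\ \ \phi(z^L)\Big). \tag{16}
$$

Suppose $x$ is stable at step $s$ and $\theta'$ is within $\delta$ of $\theta_s$. At most $\ell_0$ iterates lie outside $\mathcal B$, so Lemma D.1 gives $\|p^{L-j}\|\le Cr^j$.

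Let $L=L_n\to\infty$, and let $\|\theta'-\theta_s\|\to0$ in probability. By Lemma D.1(b) and (15), $\|z^{L-j}(\theta')-z^*(\theta_s)\|\to0$ for each fixed $j$. Lemma A.4(c) then gives

$$
\big\|p^{L-j}-(J^T)^j\big(\phi'(z^*)\odot v_s\big)\big\|\to0,
$$

where $J$ and $z^*$ are evaluated at $\theta_s$. By the geometric bound on the remaining terms, (16) differs from $(p\otimes h,px^T,h)$ by a quantity tending to zero in probability. The outputs also agree in the limit.

Induction on the training steps shows that the depth-$L_n$ parameters are within $o(1)$ of the DEQ parameters, in probability. Hence $f_t^{n,L_n}(x)\to F_t(x)$ for every $L_n\to\infty$, which is the double limit.

For fixed $n$, on the events of Lemma D.1, the same argument uses only continuity in finite dimension and gives $f_t^{n,L}(x)\to f_t^{n,\infty}(x)$. For fixed $L$, training consists of finitely many operations covered by Lemma A.4, so the width limit exists. Both iterated limits therefore equal the double limit. This proves part 2.

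### D.4 Unstable outliers

Let $\lambda$ be an eigenvalue of $M_t$ with $|\lambda|=\rho_t>\max\{1,\sqrt{\chi_t}\}$. Choose $\bar z\rightsquigarrow Z$. As in D.2, the eigenvector $Y$ in (11) has represented real and imaginary parts.

Apply Lemma C.2 to $d=\phi'(\bar z)$, with $\kappa\in(\sqrt{\chi_t},\rho_t)$ and $k$ so large that $C_1\kappa^k\le\rho_t^k/4$. For $z$ near $\bar z$, (12) decomposes the $k$th power of the Jacobian at $z$. Define

$$
\Delta_z(\omega)=\det\Big(I_m-\Big[\sum_{l\ge0}\omega^{-l-1}\langle b_i,A^la_j\rangle\Big]_{i,j}\Big),\qquad|\omega|>\rho_t^k/2.
$$

Every zero of $\Delta_z$ is an eigenvalue of $A+B$. Define $\Delta_\infty$ from the limiting vectors and $A_\infty$. By (14), it is analytic on this domain and tends to one at infinity.

We have $(\lambda^k-A_\infty)Y=B_\infty Y$. By (14),

$$
Y=\sum_{l\ge0}\lambda^{-k(l+1)}A_\infty^lB_\infty Y.
$$

In particular, $B_\infty Y\ne0$. Pairing this identity with the limits of the $b_i$ shows that $\Delta_\infty(\lambda^k)=0$.

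Choose a small closed disc about $\lambda^k$, contained in $\{|\omega|>\max(1,\rho_t^k/2)\}$, on whose boundary $\Delta_\infty$ has no zero. The series have uniformly geometric tails. By Lemma A.4, any finite number of their coefficients are arbitrarily close to their limits, w.h.p. and uniformly for $z$ in a sufficiently small ball about $\bar z$.

Rouché's theorem gives a zero of $\Delta_z$ in the disc for every such $z$. Thus the Jacobian has an eigenvalue of modulus greater than one. Finally, $\|z^\ell-\bar z\|\to\|Z^\ell-Z\|$, which is small for large $\ell$. This proves part 3. ∎

## E Proofs of Theorems 4.5 and 4.6

### E.1 Proof of Theorem 4.5

Let $c\in\mathbb R^N$ be nonzero, and choose $j$ with $c\cdot w(u_j)\ne0$. Since $\phi$ and $\phi'$ are bounded, (6) and (7) give

$$
\max_a|Z_{t,a}-\mathbf U_0x_a|\le\Gamma:=C_t\Big(1+|V_0|+\sum_{\beta:s\le t}\big(|\xi_\beta|+|\zeta_\beta|\big)\Big).
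$$

The variable $\Gamma$ is independent of $\mathbf U_0$. For every $\tau$, there is therefore positive probability that $\Gamma$ is at most its median and $|\mathbf U_0^T-\tau u_j|\le1$. For large $\tau$, on this event $\sum_ac_aH_{t,a}$ is close to $c\cdot w(u_j)$. Hence this combination is not zero in $\mathcal H$. ∎

### E.2 Proof of Theorem 4.6

**An energy inequality.** We have $\langle V_t,H_{t,a}\rangle=e_{t,a}+y_a$ and $\|\sum_ae_{t,a}H_{t,a}\|^2\le N\bar\phi^2|e_t|^2$. The readout update and the bound on $\eta$ give

$$
\|V_{t+1}\|^2\le\|V_t\|^2-\eta|e_t|^2-2\eta\,e_t\cdot y.
$$

With $m_T=\eta\sum_{t<T}e_t$, summation yields

$$
\|V_T\|^2+\eta\sum_{t<T}|e_t|^2\le1+2|y|\,|m_T|. \tag{17}
$$

**Neurons that stay saturated.** Suppose $\phi'$ vanishes outside $[-B,B]$. Let $\varrho_T$ be a number such that

$$
\mathbb P\Big(\max_{t<T,\,a}|\xi_{t,a}|\le\varrho_T\Big)\ge\tfrac12. \tag{18}
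$$

Put $\tau=(\varrho_T+B+\max_a|x_a|)/\mu$. Let $\mathcal E_j$ be the intersection of the event in (18) with $\{|\mathbf U_0^T-\tau u_j|\le1\}$. By independence,

$$
\mathbb P(\mathcal E_j)\ge\pi_T:=c\exp\Big(-\frac{(\tau+1)^2}{2\sigma_u^2}\Big). \tag{19}
$$

On $\mathcal E_j$, each $\mathbf U_0x_a+\xi_{t,a}$ with $t<T$ has absolute value at least $B$ and the sign of $u_j\cdot x_a$.

We claim that all $P_{t,a}$ with $t<T$ vanish on $\mathcal E_j$. If the earlier ones vanish there, (6) gives $Z_{t,a}=\mathbf U_0x_a+\xi_{t,a}$. Then $\phi'(Z_{t,a})=0$, and (7) proves the claim by induction.

Consequently $H_{t,a}=w(u_j)_a$ on $\mathcal E_j$ for all $t<T$, and $V_T-V_0=-m_T\cdot w(u_j)$ there. Since the $w(u_j)$ form a basis,

$$
|m_T|\le C\pi_T^{-1/2}\big(\|V_T\|+1\big).
$$

Substituting in (17) and completing the square gives

$$
\eta\sum_{t<T}|e_t|^2\le C/\pi_T. \tag{20}
$$

**The probability of staying saturated.** Each $\xi_{t,a}$ has variance at most $\sigma^2\bar\phi^2$. A union bound permits $\varrho_T=\sigma\bar\phi\sqrt{2\log(4NT)}$. Then (19) gives $\pi_T\ge T^{-\nu-o(1)}$, and (20) proves (9).

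If the features are relatively compact, cover them by finitely many balls of radius $\varepsilon$. Each $\xi_{t,a}$ is then one of finitely many Gaussian variables plus a Gaussian of variance at most $\sigma^2\varepsilon^2$. We may take $\varrho_T=C_\varepsilon+\sigma\varepsilon\sqrt{2\log(8NT)}$. Since $\varepsilon$ is arbitrary, (9) holds for every $\nu'>0$. ∎

**Proof of Remark 4.1.** A Laplace variable is a square-integrable function of a Gaussian variable. Lipschitz approximation and the law of large numbers show that the columns of $U_0$ are still convergent. Appendices B.1, B.2, C and D use only this fact and the independence of $\mathbf U_0$ from the other generating variables. The right side of (19) becomes $e^{-C(1+\tau)}=T^{-o(1)}$. ∎

## F Proof of Theorem 4.7

By Corollary 4.3, Lemma D.1 applies at $\theta_0$ to all the inputs under consideration. Work in a ball of radius $\delta$ about $\theta_0$. With the notation of (15), put $\bar p=(I-\bar DW''^T)^{-1}\bar Dv''$. Then

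$$
f_{\theta'}(x)-f_{\theta''}(x)=\big\langle(\bar p\otimes h',\ \bar px^T,\ h'),\ \theta'-\theta''\big\rangle \tag{21}
$$

in the parameter inner product. When $\theta'=\theta''$, the first vector is the gradient used in (4).

Let $h_0,p_0$ and $D_0=\operatorname{diag}\phi'(z^*)$ be the values at initialization. From $p_0=D_0(v_0+W_0^Tp_0)$ we obtain

$$
\bar p-p_0=(I-\bar DW''^T)^{-1}\Big[\bar D(v''-v_0)+\bar D(W''-W_0)^Tp_0+(\bar D-D_0)(v_0+W_0^Tp_0)\Big].
$$

The inverse is bounded. By (15), both $h'-h_0$ and the diagonal of $\bar D-D_0$ have norm $O(\delta)$. The first two terms in brackets are $O(\delta)$. The last is uniformly small by Lemma A.4(c), because $v_0+W_0^Tp_0$ is convergent.

Thus, by choosing $\delta$ small, the vector in (21) can be made arbitrarily close to the initial gradient, uniformly on the ball and w.h.p.

The Gram matrix of the initial gradients converges to $\Theta$, and $\|I-\eta\Theta\|<1$. Hence there is $r<1$ such that, as long as the parameters remain in the ball,

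$$
|e_{t+1}|\le r|e_t|,\qquad\|\theta_{t+1}-\theta_t\|\le C|e_t|.
$$

The second inequality requires only $\theta_t$ to be in the ball. Since $V_0$ is centered and independent of the initial features, $|e_0|\le|y|+o(1)$ in probability. Choose $\gamma$ with $2C\gamma/(1-r)<\delta$. By induction, the trajectory never leaves the ball. This proves the finite-width assertions.

For fixed $y$, Theorem 4.4(1) now shows inductively that every infinite-width step is stable, and that $x$ is stable at every step. By (21), w.h.p.

$$
|f_{t'}^{n,\infty}(x)-f_t^{n,\infty}(x)|\le Cr^t\qquad\text{for all }t'\ge t.
$$

The same bound passes to $F_t$. Convergence at each fixed step is therefore uniform in $t$. ∎

Finally, suppose the sigmoidal assumptions hold and $y\ne0$. If $Z_{1,a}=Z_{0,a}$ for every $a$, subtracting the equilibrium equations gives

$$
\sum_b\big(\langle H_{0,b},H_{0,a}\rangle+x_b\cdot x_a\big)\,y_bP_{0,b}=0\qquad\text{for all }a.
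$$

The matrix is invertible by Theorem 4.5, so every $y_bP_{0,b}$ vanishes. But $(I-\mathbf J^*)P_{0,b}=\phi'(Z_{0,b})V_0\ne0$, a contradiction. Thus the equilibria move already in the first step.

## G Proof of Proposition 5.1

We omit the example index.

**The first step.** Consider the infinite-width equations at $\sigma=0$, and put $G=\mathbf U_0x_1$. Then $H_0=\phi(G)$, $P_0=\phi'(G)V_0$, and

$$
Z_1=G+\eta_0\big(1+\langle H_0,H_1\rangle\big)P_0,\qquad
P_1=\phi'(Z_1)\Big[V_0+\eta_0\big(1+\langle P_0,P_1\rangle\big)H_0\Big].
$$

As $\eta_0\to0$,

$$
\frac{\langle H_1,P_1\rangle}{\eta_0}\longrightarrow(1+\|H_0\|^2)\,\mathbb E\big[(\phi\phi')'\phi'\big]+(1+\|P_0\|^2)\,\mathbb E\big[\phi^2\phi'\big],
$$

with all functions evaluated at $G$. Gaussian integration by parts gives

$$
\mathbb E[(\phi\phi')'\phi']=\mathbb E[\phi\phi'(G\phi'-\phi'')]>0.
$$

The limit is therefore positive. Fix $\eta_0$ so small that

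$$
\langle H_1,P_1\rangle>0,\qquad F_1(x_1)<1,\qquad\|\mathbf W_1\|<1/2.
$$

Fixed points of uniform contractions depend continuously on parameters, so these inequalities persist for small $\sigma>0$. Since also $\|\mathbf W_0\|\le2\sigma<1$, steps $0$ and $1$ are stable.

**The test input does not see the update.** Let $\mathcal F$ be generated by $\mathbf U_0x_1,V_0,\xi_0,\xi_1,\zeta_0,\zeta_1$. By Theorem 4.1, $H_0,H_1,P_0,P_1$ are $\mathcal F$-measurable.

Let $Z^\ell$ be the iterates at $x$ under $\boldsymbol\theta_0$. The first, $\mathbf U_0x$, is independent of $\mathcal F$. If $Z^\ell$ is independent of $\mathcal F$, then $\phi(Z^\ell)$, which is centered because $\phi$ is odd, is orthogonal to $H_0$ and $H_1$. It follows that

$$
Z^{\ell+1}=\sigma S\phi(Z^\ell)+\mathbf U_0x
$$

is jointly Gaussian with, and uncorrelated with, the generators of $\mathcal F$. So it too is independent of $\mathcal F$.

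Thus $\mathbf W_2-\mathbf W_0$ annihilates every $\phi(Z^\ell)$. Also $\mathbf U_2x=\mathbf U_0x$. The iterates under $\boldsymbol\theta_2$ are therefore unchanged, for every $\eta_1$. Their limit $Z$ is independent of $\mathcal F$, and $\chi_2(x)\le\sigma^2<1$.

**The Jacobian does see it.** The projections $\Pi,\Pi'$ do not depend on $\eta_1$. Hence

$$
\operatorname{tr}M_2(x)=C+\eta_1\big(1-F_1(x_1)\big)\,\mathbb E\phi'(Z)\,\langle H_1,P_1\rangle,
$$

where $C$ is independent of $\eta_1$. The coefficient of $\eta_1$ is positive, and $M_2(x)$ has size at most five. For large $\eta_1$ its trace exceeds five, so its spectral radius exceeds one. Theorem 4.2 gives $\rho_2(x)>1$. ∎
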